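# Step size schedules for the average vector field method in convex optimization: acceleration without momentum and the advantage of randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average vector field (AVF) discrete gradient satisfies the chain rule exactly, and Ushiyama, Sato and Matsuo showed that it is also a weak discrete gradient. Their convergence rates use only the second property. We ask how fast the AVF discretization of the gradient flow can be when both properties are used and only the step sizes may be chosen. For smooth convex problems with condition number $\kappa$, halving the optimality gap takes $\Theta(\sqrt\kappa)$ steps with the best constant step size, $(\ln\kappa)^{2-o(1)}$ steps with the best deterministic schedule, and $\Theta(\ln\kappa)$ steps with random step sizes. The previous bounds were $O(\kappa)$, or $O(\sqrt\kappa)$ with momentum. The advantage of randomness is a nonlinear effect, since on quadratic functions a deterministic schedule already needs only $O(\ln\kappa)$ steps.

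## 1. Introduction

A strict discrete gradient method decreases the objective for every step size, yet the known rates are best for steps comparable to those of steepest descent. This paper determines what longer steps can achieve. We first fix the setting, then review related results and state ours.

### 1.1. Preliminaries and notation

#### 1.1.1. Strict and weak discrete gradients

Let $f\colon\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with a minimizer $x^\star$ and minimum $f^\star$. Consider a map $\overline\nabla f$ with $\overline\nabla f(x,x)=\nabla f(x)$. It is a *strict discrete gradient* (DG) if it is continuous and $f(y)-f(x)=\langle\overline\nabla f(y,x),y-x\rangle$. Following [14], it is a *weak DG* with parameters $(\alpha,\beta,\gamma)$ if, for all $x,y,z$,
$$f(y)-f(x)\le\langle\overline\nabla f(y,z),y-x\rangle+\alpha\|y-z\|^2-\beta\|z-x\|^2-\gamma\|y-x\|^2 .\tag{1}$$
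The average vector field
$$\nabla_{\rm AVF}f(y,x)=\int_0^1\nabla f(x+\tau(y-x))\,d\tau$$
is a strict DG, and a weak DG with parameters $(L/6,0,0)$ [14].

We study the scheme
$$x^{(k+1)}=x^{(k)}-h_k\overline\nabla f(x^{(k+1)},x^{(k)}),\qquad h_k>0,\tag{2}$$
called the *AVF method* when $\overline\nabla=\nabla_{\rm AVF}$. Write $\delta_k=f(x^{(k)})-f^\star$ and $R_k=\|x^{(k)}-x^\star\|$. For a strict DG, the decrease in step $k$ is
$$P_k:=\delta_k-\delta_{k+1}=\|x^{(k+1)}-x^{(k)}\|^2/h_k .\tag{3}$$

#### 1.1.2. Complexity of step size schedules

Let $\mathcal P(\kappa)$ be the class of problems $(f,x^{(0)})$, in any dimension, with $LR_0^2\le2\kappa\delta_0$. A *schedule* is a sequence of step sizes chosen from $L$ and $\kappa$ alone.

Let $N_{\rm det}(\kappa)$ be the least $N$ for which some schedule guarantees $\delta_N\le\delta_0/2$ for the AVF method on $\mathcal P(\kappa)$. Define $N_{\rm const}(\kappa)$ likewise for constant schedules, and $N_{\rm rand}(\kappa)$ for random schedules with the requirement $\mathbb E\delta_N\le\delta_0/2$.

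A $\mu$-strongly convex function gives a problem in $\mathcal P(L/\mu)$ from every starting point. Upper bounds on these numbers therefore give linear rates by repetition.

### 1.2. Prior works

**Discrete gradients in optimization.** Strict DGs originate in structure-preserving integration [7, 10]. Ehrhardt, Riis, Ringholm and Schönlieb [4] proved well-posedness of (2), an $O(1/k)$ rate, and linear rates of steepest descent type. They asked whether the method can be accelerated. Ushiyama, Sato and Matsuo [14] obtained acceleration by discretizing second-order flows with weak DGs. Their bounds for the AVF amount to $O(\kappa)$ steps for (2) and $O(\sqrt\kappa)$ steps with momentum. The Riemannian extension [16] also accelerates through momentum.

**Quadratic functions.** On a quadratic function the AVF method is the implicit midpoint rule. Choosing its steps is the classical parameter problem of alternating direction iterations, where geometric cycles give $O(\ln\kappa)$ steps [13, 15]. That analysis rests on diagonalization.

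**Schedules for steepest descent.** Long steps accelerate explicit steepest descent [1]. Altschuler and Parrilo [2] showed that random steps recover the rate of the quadratic case on separable functions, and raised the question of a gap between random and deterministic schedules. Recent work gives a lower bound for predetermined schedules [9] and random schedules that beat the exponent of [1] on general convex functions [11, 12]. These results concern the explicit method, whose complexity is polynomial in $\kappa$.

### 1.3. Contributions

Our main result determines all three complexities, one of them up to a power of $\ln\ln\kappa$.

**Theorem 1.1.** *There are constants $c,C>0$ such that, for all large $\kappa$,*
$$\tfrac18\sqrt\kappa\le N_{\rm const}(\kappa)\le2\sqrt\kappa,\qquad \tfrac18\ln\kappa\le N_{\rm rand}(\kappa)\le\left(\tfrac12+o(1)\right)\ln\kappa,$$
$$\frac{c\,\ln^2\kappa}{(\ln\ln\kappa)^{13}}\le N_{\rm det}(\kappa)\le C\ln^2\kappa .$$

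Step sizes alone thus improve exponentially on the bound that [14] obtains with momentum, and the objective still decreases at every step. The lower bound on $N_{\rm det}$ covers every deterministic schedule, with no assumption of periodicity, monotonicity or boundedness. We also show that every DG that is both strict and weak, with $\beta,\gamma\ge0$, attains the rate $O(1/k^2)$ without momentum.

## 2. Two properties of an AVF step

The upper bounds rest on two lemmas, proved in Appendix A. The first starts from the known fact that the AVF is a gradient field in each argument (cf. [5]). Put
$$F_x(y)=\int_0^1\frac{f(x+\tau(y-x))-f(x)}{\tau}\,d\tau,\qquad \Phi_x(h)=-\min_y\Big\{F_x(y)+\frac{\|y-x\|^2}{2h}\Big\}.$$

**Lemma 2.1 (Total decrease over all step sizes).** *The AVF step of size $h$ from $x$ has a unique solution $y_h$. For $0<a<b$,*
$$\int_a^b\big(f(x)-f(y_h)\big)\frac{dh}h=2\Phi_x(b)-2\Phi_x(a)\ge2(1-aL)(f(x)-f^\star)-\frac{\|x-x^\star\|^2}{b}.$$

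The second lemma replaces the error term of (1) by the mean depth of the graph below the secant,
$$D_k=\frac{f(x^{(k)})+f(x^{(k+1)})}2-\int_0^1f\big(x^{(k)}+\tau(x^{(k+1)}-x^{(k)})\big)\,d\tau\ \ge0 .$$

**Lemma 2.2 (Depth of consecutive steps).** *The AVF method satisfies:*

(i) $D_k\le Lh_kP_k/12$ *and* $\delta_{k+1}\le2D_k+(R_k^2-R_{k+1}^2)/(2h_k)$.

(ii) *If $h_{k+1}=2h_k$ and $0<c<1$, then $cD_{k+1}\le D_k+\dfrac{9P_k}{16(1-c)}$.*

Part (ii) does not involve $L$. Increasing the depth by a small relative amount $\eta$ forces a decrease of order $\eta^2D_k$, however long the steps are.

## 3. Convergence rates

Theorems 3.1–3.4 and Theorem 1.1 are proved in Appendix B, and Theorem 3.5 in Appendix C.

### 3.1. For discrete gradients that are both strict and weak

**Theorem 3.1 (Convex case).** *Let $\overline\nabla f$ be a strict DG satisfying (1) with $\alpha>0$ and $\beta,\gamma\ge0$, and let $x^{(k)}$ satisfy (2). For $k\ge1$,*
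$$\delta_k\le\frac{2\alpha R_0^2}{k(k+1)}\quad\text{if } h_k=\frac{k+1}{2\alpha},\qquad\qquad \delta_k\le\frac1k\Big(\frac{R_0^2}{2h}+\alpha h\delta_0\Big)\quad\text{if } h_k\equiv h.$$

The first bound is less than half of the bound $4\alpha R_0^2/k^2$ proved in [14] for the scheme with momentum.

### 3.2. For the AVF method with random step sizes

Let the $h_k$ be independent, with $\ln h_k$ uniform on $[\ln a,\ln b]$.

**Theorem 3.2 (Convex case).** *Take $a=1/(L\ln\kappa)$, $b=\kappa\ln\kappa/L$ and $N=\lceil\frac12\ln(b/a)\rceil$. If $\kappa$ is large, then $\mathbb E\delta_N\le\delta_0/2$ on $\mathcal P(\kappa)$.*

**Theorem 3.3 (Strongly convex case).** *If $f$ is $\mu$-strongly convex, $a=1/(4L)$ and $b=4/\mu$, then*
$$\mathbb E\delta_k\le\Big(1-\frac1{\ln(16L/\mu)}\Big)^k\delta_0 .$$

### 3.3. For the AVF method with deterministic schedules

**Theorem 3.4 (Upper bound).** *Let $n\ge2$ and $h_k=2^{\,k\bmod n}/L$. After $m$ cycles,*
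$$\delta_{mn}\le\frac{4n}m\,\delta_0+\frac{LR_0^2}{2m(2^n-1)} .$$

**Theorem 3.5 (Lower bound).** *There is a constant $C$ with the following property. For every large $N$ and all $h_0,\dots,h_{N-1}>0$, there is a problem in $\mathcal P(\kappa)$ of dimension $O(N)$, with $\ln\kappa\le C\sqrt N(\ln N)^{13/2}$, on which*
$$\delta_N\ge\Big(1-\frac C{\ln N}\Big)\delta_0 .$$

## 4. Discussions

**Why the logarithm is squared.** The function in Theorem 3.5 resembles a canyon with steep walls and a nearly flat floor. The iterates bounce between the walls, and the floor under a step is deeper when the step is longer. Over the $\ln\kappa$ available scales, the depth needs to change only at a relative rate of about $1/\ln\kappa$. Each change costs the square of this rate, so Lemma 2.2(ii) describes the true obstruction. The canyon has to be built for a known schedule, and Lemma 2.1 shows that no fixed function stalls a random one.

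**What is counted.** As in [4, 14], we count implicit steps. A step minimizes a function with condition number at most $1+hL/2$, so long steps cost more, and the lower bounds for first-order oracles are not contradicted. The implicit Euler method would need only one very long step. A strict DG method is bound by (3), under which an arbitrarily long step in a bounded sublevel set gains almost nothing.

**Limits of the results.** The function in Theorem 3.5 is not strongly convex, and we do not prove the same bound for strongly convex functions. The exponent $13$ has not been optimized.

## 5. Conclusions and perspectives

Combining the exact chain rule with convexity accelerates the plain gradient flow scheme. For the AVF method, random steps attain on all smooth convex problems the order that is optimal on quadratic ones, while deterministic schedules lose almost a full logarithmic factor. It remains to remove the $\ln\ln\kappa$ factors and to determine the corresponding complexities for the Gonzalez and Itoh–Abe DGs.

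## Appendix A. Proofs of the lemmas in Section 2

### A.1. Proof of Lemma 2.1

The function $F_x$ is convex, and $\nabla F_x(y)=\nabla_{\rm AVF}f(y,x)$. Hence $y_h$ is the unique minimizer in the definition of $\Phi_x(h)$. The envelope theorem and (3) give
$$\Phi_x'(h)=\frac{\|y_h-x\|^2}{2h^2}=\frac{f(x)-f(y_h)}{2h},$$
which proves the identity.

By convexity, $\langle\nabla f(x),y-x\rangle\le F_x(y)\le f(y)-f(x)$. The left inequality gives $\Phi_x(a)\le a\|\nabla f(x)\|^2/2\le aL(f(x)-f^\star)$. The right one, at $y=x^\star$, gives $\Phi_x(b)\ge f(x)-f^\star-\|x-x^\star\|^2/(2b)$. ∎

### A.2. Proof of Lemma 2.2

Let $g$ and $g'$ be the DGs used in steps $k$ and $k+1$, and let $h=h_k$.

(i) At parameter $\tau$ the graph lies at most $L\tau(1-\tau)hP_k/2$ below the secant. Integration gives the first bound. Averaging the tangent planes along the step and integrating by parts gives
$$f^\star\ge f(x^{(k+1)})-2D_k+\langle g,x^\star-x^{(k+1)}\rangle .$$
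The second bound now follows from
$$\langle g,x^{(k+1)}-x^\star\rangle=\frac{R_k^2-R_{k+1}^2}{2h}-\frac{P_k}2 .\tag{4}$$

(ii) Normalize $x^{(k+1)}=0$ and $f(0)=0$. The neighbouring iterates are $u=hg$ and $u'=-2hg'$, with $f(u)=h\|g\|^2$ and $f(u')=-2h\|g'\|^2$. Put
$$\phi(\tau)=\tau f(u)-f(\tau u),\qquad\chi(\sigma)=\sigma f(u')-f(\sigma u').$$
These functions are nonnegative on $[0,1]$, vanish at both ends, and have integrals $D_k$ and $D_{k+1}$. Let $A=\int_0^1\phi\,d\tau/\tau$ and $A'=\int_0^1\chi\,d\sigma/\sigma$. The tangent inequality at $\tau u$, evaluated at $\sigma u'$, reads
$$\frac{\chi(\sigma)}\sigma\le\frac{\phi(\tau)-\tau\phi'(\tau)}\sigma+f(u')-\langle\nabla f(\tau u),u'\rangle .$$
Substitute $\sigma=\tau/(c+(1-c)\tau)$ and integrate over $\tau$. On the left use $d\tau=c(1-(1-c)\sigma)^{-2}d\sigma\ge c(1+2(1-c)\sigma)\,d\sigma$, and on the right integrate by parts:
$$cA'+2c(1-c)D_{k+1}\le cA+2(1-c)D_k+f(u')-\langle g,u'\rangle .$$
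The same argument with $c=1$ and the two steps exchanged gives $A\le A'+f(u)-\langle g',u\rangle$. Therefore
$$2(1-c)(cD_{k+1}-D_k)\le h\big(c\|g\|^2+(2-c)\langle g,g'\rangle-2\|g'\|^2\big)\le\frac{(2+c)^2}8P_k\le\frac98P_k .\qquad∎$$

## Appendix B. Proofs of Theorems 3.1–3.4 and 1.1

### B.1. Proof of Theorem 3.1

Apply (1) with $(x,y,z)=(x^\star,x^{(k+1)},x^{(k)})$. By (3) and (4),
$$\delta_{k+1}\le\frac{R_k^2-R_{k+1}^2}{2h_k}+\Big(\alpha h_k-\frac12\Big)(\delta_k-\delta_{k+1}).$$
For $h_k=(k+1)/(2\alpha)$, this says that $\frac{k(k+1)}{4\alpha}\delta_k+\frac12R_k^2$ is nonincreasing. For constant $h$, sum the inequality and use that $\delta_k$ is nonincreasing. ∎

### B.2. Proof of Theorems 3.2 and 3.3

Let $\Lambda=\ln(b/a)$. Conditioning on $x^{(k)}$ and using Lemma 2.1,
$$\mathbb E\delta_{k+1}\le\mathbb E\delta_k-\frac1\Lambda\Big(2(1-aL)\,\mathbb E\delta_k-\frac{\mathbb ER_k^2}b\Big).$$
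Theorem 3.3 follows from $R_k^2\le2\delta_k/\mu$.

For Theorem 3.2, (3) and the Cauchy–Schwarz inequality give $R_k\le R_0+(\delta_0\sum_{i<k}h_i)^{1/2}$. Since $\mathbb Eh_i\le b/\Lambda$ and $R_0^2=o(b\delta_0)$, we have $\mathbb ER_k^2\le(k/\Lambda+o(1))\,b\delta_0$ for $k\le N$. Thus
$$\mathbb E\delta_{k+1}\le(1-2/\Lambda)\,\mathbb E\delta_k+\big(k/\Lambda^2+o(1/\Lambda)\big)\delta_0 .$$
Hence $\mathbb E\delta_N\le(e^{-1}+\frac18+o(1))\delta_0$, and $e^{-1}+\frac18<\frac12$. ∎

### B.3. Proof of Theorem 3.4

Let $\Pi$ be the total decrease in one cycle. By Lemma 2.2(i), its first step has depth at most $\Pi/12$. Lemma 2.2(ii) with $c=1-1/n$ then gives $D_k\le e(\frac1{12}+\frac{9n}{16})\Pi\le2n\Pi$ throughout the cycle. Multiply the second bound of Lemma 2.2(i) by $h_k$ and sum over $m$ cycles. With $H=(2^n-1)/L$, the result is $mH\delta_{mn}\le4nH\delta_0+R_0^2/2$. ∎

### B.4. Proof of Theorem 1.1

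For the upper bounds use Theorem 3.1 with $h=\sqrt{6\kappa}/L$, Theorem 3.2, and Theorem 3.4 with $n=\lceil\log_2(\kappa+1)\rceil$ and $m=8n+2$. The lower bound on $N_{\rm det}$ follows from Theorem 3.5 and the monotonicity of $\delta_k$.

For the other lower bounds take $f(x)=\nu x^2/2$ with $L/\kappa\le\nu\le L$. A step removes the fraction $\varphi(h\nu)$ of the gap, where $\varphi(t)=8t/(2+t)^2\le\min\{2t,8/t\}$. For any $h$, one of the two extreme values of $\nu$ gives $\varphi(h\nu)\le4/\sqrt\kappa$. Hence $N_{\rm const}\ge\sqrt\kappa/8$.

Moreover $\int_0^\infty\varphi\,dt/t=4$. If $\ln\nu$ is uniformly distributed, any $N$ steps remove on average at most the fraction $4N/\ln\kappa$. Hence $N_{\rm rand}\ge\frac18\ln\kappa$. ∎

## Appendix C. Proof of Theorem 3.5

By rescaling we take $L=1$. Asymptotic notation refers to $N\to\infty$ and is uniform in the schedule. Symbols are local to this appendix.

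The function will be a smoothed maximum of affine functions, called *pieces*, plus a separable term. We first prescribe a path through a Gram matrix, as in performance estimation [3, 8]. We then prescribe the pieces active along the path, and check that no other piece interferes.

### C.1. Parameters and decomposition of the schedule

Set
$$\varepsilon=\frac1{N\ln N},\quad q=\varepsilon^{-7},\quad M=q^3,\quad\omega=q^{-10},\quad\lambda=\ln^3N,\quad\zeta=e^{-\lambda},\quad\eta=\frac{\sqrt\varepsilon}{\lambda\ln N}.$$
With $\bar r=\lfloor\log_2N\rfloor+1$ and $0\le r\le\bar r$, set
$$t_r=\frac{2(r+1)}\eta\ln\frac1\omega,\qquad a(s)=\min\{1,e^{\eta(s-t_{\bar r})}\},\qquad a_r=a(t_r)=\omega^{2(\bar r-r)},\qquad E_r=\frac{a_r}\omega .$$
Then $a_0=e^{-o(\lambda)}$, $\lambda=o(t_0)$ and $t_{\bar r}=O(\sqrt N(\ln N)^{13/2})$. A quantity is *negligible* if it is $e^{-\Omega(\lambda)}$ in absolute value.

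The *scale* of a step $h$ is $\ln h$. Add two dummy steps of scales $t_{\bar r}+3\lambda$ and $t_{\bar r}$ before the schedule, and one of scale $t_{\bar r}$ after it.

We group the short steps by a sparsity argument in the style of [6]. An *$r$-valley* is a maximal run of consecutive steps of scale less than $t_r$. Mark every $0$-valley, and mark an $(r+1)$-valley if it contains at least two marked $r$-valleys. A marked $r$-valley has at least $2^r$ steps, so $r<\bar r$.

A marked $r$-valley contained in no marked valley of higher level is a *slide of level $r$*. Every step outside the slides is a *chord*. Since valleys are nested or disjoint:

- every chord has scale at least $t_0$;
- both neighbours of a slide of level $r$ are chords of scale at least $t_r$;
- an $(r+1)$-valley contains at most one slide of level $r$.

Number the chords $0,\dots,m$, where $m\le N+2$. From now on $h_k$ and $s_k$ are the size and scale of chord $k$. Chord $k$ leads from *node* $k$ to node $k+1$, and a node is either a point or a slide.

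Node $j$ is *critical of level $r$* if it is a slide of level $r$ and $\min\{s_{j-1},s_j\}\le t_r+\lambda$. An interior node $j$ is

- a *landing* if it is critical of level $r$ and $a(s_{j-1})\le\varepsilon^5E_r$;
- *regular* if it is not critical and $|s_j-s_{j-1}|\le\lambda$;
- a *jump* otherwise.

A critical node with $s_{j-1}\le t_r+3\lambda$ is a landing. Hence $|s_j-s_{j-1}|>\lambda$ at every jump. Put $\sigma_j=\min\{1,|s_j-s_{j-1}|\}$ and $\sigma_{m+1}=0$.

### C.2. Amplitudes

Chord $k$ is *pending at level $r$* if it precedes a critical node of level $r$ within one $(r+1)$-valley. Define the amplitudes $\theta_0=5/4$ and
$$\theta_k=a(s_k)+\sum_{r:\ k\text{ pending at level }r}E_r\min\{1,a(s_k)/a_r\}^2\qquad(k\ge1).\tag{5}$$
Let $w_k=(1-\varepsilon^6)E_r$ if node $k+1$ is critical of level $r$, and $w_k=0$ otherwise. This energy will be transferred to a separate coordinate.

Put $\theta_k^-=\theta_k$. Put $\theta_k^+=\theta_{k+1}$ if node $k+1$ is interior, not critical, and $|s_{k+1}-s_k|\le2\lambda$. Otherwise put $\theta_k^+=\theta_k-w_k$. The decrease along chord $k$ will be essentially
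$$P_k=\varepsilon\theta_k\big(3-k/N-\sigma_{k+1}/10\big)\in[1.8\,\varepsilon\theta_k,\,3\varepsilon\theta_k].$$

We record three consequences of (5).

**(A1)** At a noncritical node $j$, the chord of smaller scale has amplitude at most $1+2\omega$ times that of the other. If $j\ge2$, then $|\ln(\theta_j/\theta_{j-1})|\le2\eta|s_j-s_{j-1}|+2\omega$. Indeed, the two chords are pending at the same levels, except for levels $r$ such that only the larger scale reaches $t_{r+1}$, and $E_r=\omega a_{r+1}$.

**(A2)** If $s_k\le t_r+3\lambda$, then $\theta_k\le E_r+2a_r$, and $\theta_k\le2a_r$ unless $k$ is pending at level $r$. This holds because a term of level $r'\ge1$ in (5) is at most $a(s_k)^2/E_{r'-1}$, and $E_{r-1}=\omega a_r$.

**(A3)** If node $b+1$ is critical of level $r$, then $\theta_b^+\ge\varepsilon^6\theta_b\ge\varepsilon^6E_r$. If it is a landing, then also $\theta_b^+\le2\varepsilon^5E_r=o(P_b)$.

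### C.3. The path

In each time direction, the *shield* of chord $k$ is the first chord of scale greater than $s_k+\lambda$, if there is one. For a slide of level $r$, use the threshold $t_r+\lambda$.

Choose vectors $g_k$ for the chords and $\hat g_j$ for the slides, with the following inner products and all others zero. Here $r$ is the level of the slide at node $j$.

- $\|g_k\|^2=P_k/h_k$.
- $\|\hat g_j\|^2=q^8a_re^{-t_r}$ if $j$ is critical, and $\|\hat g_j\|^2=e^{-\lambda/2-t_r}$ otherwise.
- At a regular node, $\langle g_{j-1},g_j\rangle=c_j:=\frac14\operatorname{sign}(s_j-s_{j-1})\,\varepsilon\theta_j/\max\{h_{j-1},h_j\}$.
- If chord $i$ is the forward (backward) shield of a chord or slide, the two vectors have inner product $+M/h_i$ (respectively $-M/h_i$).
- If node $j$ is a slide and $s_j\le t_r+\lambda$, then $\langle\hat g_j,g_j\rangle=q^3a_r/h_j$.

After normalization to unit diagonal, entries of the third kind are at most $1/6$ in absolute value. Those of the fourth kind are negligible, and those of the fifth are $O(\varepsilon^6)$. The normalized matrix therefore has eigenvalues at least $1/2$, so the vectors exist and are linearly independent.

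The path moves by $-h_kg_k$ along chord $k$. Along a slide it moves by $-H_j\hat g_j$, where $H_j\le Ne^{t_r}$ is the sum of the steps in the slide.

For each $b$ with $w_b>0$, add an orthogonal Euclidean coordinate $e^{t_0/4}v_b$. On the path let $v_b$ equal $1$ at the nodes before $b$, $0$ at node $b$, and $1+\zeta$ at the later nodes. Let $u_k$ be the full displacement along chord $k$. Then $\|u_k\|^2/h_k=P_k+O(e^{-t_0/2})$.

Define a function $z$ on the path, starting at $0$. It decreases linearly by $\|u_k\|^2/h_k+w_k$ along chord $k$ and by $H_j\|\hat g_j\|^2$ along a slide. The latter amount is at most $Nq^{-2}E_r=o(\varepsilon^6E_r)$ at a critical node, and negligible elsewhere. The total decrease of $z$ is $O(1/\ln N)$.

The *depth* of an affine function $\ell$ is the function $z-\ell$ on the path, so the largest piece is the one of least depth. By linear independence, we may specify an affine function by arbitrary constant depths on the nodes together with arbitrary partial derivatives in the $v_b$. These derivatives are zero unless stated otherwise.

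### C.4. The profile of a chord

On each chord $k$ we prescribe five depth lines: a floor, two walls and two caps.

The *floor line* runs from $\theta_k^-$ to $\theta_k^+$. The *wall line* at an end node $j$ has depth $\zeta$ there and depth $S$ at the opposite end. Its *height* $S$ is

- $q\theta_j$ on chord $j-1$ and $q\rho_j\theta_j$ on chord $j$, if $j$ is regular;
- $q^2\theta_k$, if $j$ is a jump and $k$ is the chord of larger scale;
- $\theta_k+P_k/2$, if $j=k+1$ is a landing (a *landing wall*);
- $q\theta_k$ in all other cases.

Here, with $\Delta_j=\theta_j^++w_j-\theta_{j-1}$, the number $\rho_j$ is defined by
$$(\rho_j-1)\theta_j=h_jc_j-P_j-\Delta_j-2\varepsilon^2\theta_j .\tag{6}$$
By (A1), $\rho_j-1=O(\varepsilon+\eta\lambda(\sigma_j+\sigma_{j+1}))$.

The *cap* of node $j$ is a piece of depth $0$ on that node. If the node is a point, the cap has depth $M$ on all other nodes. If it is a slide, the cap has gradient $\hat g_j$.

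**Lemma C.1.** *On a chord incident to node $j$, the cap of $j$ has depth greater than the height of the wall at $j$ at the opposite end. On every other chord, its depth exceeds the floor line or one wall line at both ends. All margins are at least $e^{-o(\lambda)}$.*

*Proof.* All heights are at most $2q^2$, so only slides need attention. Beyond a shield the depth is at least $M-1$. Suppose that, in the direction considered, the adjacent chord is not the shield. Then $j$ is critical, say of level $r$.

Going forward, the depth is $(1-o(1))q^3a_r$ on the nodes up to the shield. By (A2), the floors there are at most $2a_r$, and the adjacent wall has height at most $2qa_r$.

Going backward, $j=b+1$ is a landing. On the nodes up to the shield, the depth is at least $w_b+P_b\ge E_r+\frac34P_b$. The floors there are at most $E_r+2a_r$, and the landing wall has height at most $E_r+2a_r+P_b/2$.

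On the shield itself, compare with the wall at the end nearer to $j$. ∎

The *profile* of a chord is the minimum of its five lines. They occur in the order cap, wall, floor, wall, cap. Let their *weights* $p_1,\dots,p_5$ be the fractions of the chord that they occupy. The cap weights are $e^{-(1+o(1))\lambda}$.

Consider a wall of weight $p$ and height $S$. If the floor has depth $\theta$ at its node and $\theta'$ at the opposite end, then $pS=(1-p)\theta+p\theta'$ up to a negligible error. Hence $q^{-3}\le p\le2/q$, except that a landing wall has $q^{-3}\le p\le4\varepsilon^4$.

Put $\Gamma_k=w_k/((1+\zeta)p_2)$. If $S^-$ and $S^+$ are the heights of the initial and final walls of chord $k$, then (A1) and (A3) give
$$p_2\big(S^--(1+2\zeta)\Gamma_k\big)=(1+o(1))\theta_k^+,\qquad p_4S^++w_k=(1+o(1))\theta_k^- .\tag{7}$$

### C.5. A comparison function

Fix a chord $k$ and a time direction. Let $j$ be the node through which we leave chord $k$, and let $\theta$ be the depth of its floor there. The *barrier* is the first chord in this direction of scale greater than $s_k+2\lambda$.

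On the nodes from $j$ up to the barrier (or to the end of the path, if there is none), set
$$Y_k=\tfrac32\theta\mp\sum(P_i+w_i).\tag{8}$$
The sum runs over the chords between $j$ and the node in question. The sign is minus going forward and plus going backward. Beyond the barrier set $Y_k=M/2$.

Each chord in this direction receives a *reference line*. This is the wall at its end nearer to $k$ if the chord is the barrier, lies beyond the barrier, or is entered backward through a landing. Otherwise it is the floor.

**Lemma C.2.**

(a) *At both ends of each such chord, $Y_k$ exceeds the reference line by at least $\theta/5$.*

(b) *At node $j$, the reference line of the adjacent chord is at most $(1+2\omega)\theta$. It is $o(\theta)$ if $j$ is critical.*

(c) *Going forward, the slides before the barrier lower $z$ by $o(\theta)$ in total.*

*Proof.* We begin with (a) and (c). Chord $0$ is exceptional. For $k=0$, all other floors are at most $1+o(1)$. If chord $0$ is reached before a barrier, then $\theta=1$ and $\frac32-\frac54>\frac15$. We now disregard chord $0$.

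Let $r$ be the largest index with $t_r\le s_k+2\lambda$, and consider the stretch from chord $k$ up to the barrier. If $r<\bar r$, it lies in one $(r+1)$-valley. In any case its slides have level at most $r$, and at most one has level $r$.

Let $\bar a$ be $a(s_k)$ plus the terms of level greater than $r$ in (5). Since $\eta\lambda=o(1)$, we have $\bar a\ge(1-o(1))a_r$. The pending terms, energies $w_i$ and slide decreases of levels below $r$ contribute $O(N\omega a_r)=o(\bar a)$. Let $I_i\in\{0,1\}$ indicate that chord $i$ is pending at level $r$. For the chords of the stretch,
$$\theta_k=(1+o(1))(\bar a+I_kE_r),\qquad\theta_i^\pm\le(1+o(1))\bar a+I_iE_r .$$
We use $N\varepsilon=o(1)$ in three cases.

*No critical node of level $r$ is met.* Then $I_i$ is constant, the floors are at most $(1+o(1))\theta$, and the sum in (8) is $o(\theta)$.

*Such a node $b+1$ is met going forward.* From this node on, the floors are at most $(1+o(1))\bar a+\varepsilon^6E_r$. If $b=k$, this equals $(1+o(1))\theta$ and the sum is $o(\theta)$. If $b>k$, then $\theta=(1+o(1))(\bar a+E_r)$, and the sum is $o(\theta)$ before node $b+1$ and $E_r+o(\theta)$ from there on. In both situations the slide lowers $z$ by $o(\varepsilon^6E_r)=o(\theta)$.

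*Such a node $b+1$ is met going backward.* Now $\theta=(1+o(1))\bar a$, and from node $b$ on the sum is at least $w_b+P_b\ge E_r$. This covers every floor except that of chord $b$ at node $b+1$. If that floor is the reference line, then $b+1$ is not a landing, so $\varepsilon^5E_r<a(s_b)\le(1+o(1))\bar a$. Hence $\theta_b^+\le(1+o(1))\bar a$.

In each case $Y_k$ exceeds the relevant floors, and zero, by $(\frac12-o(1))\theta$. A reference wall has depth $\zeta$ at its near end. At its far end, either $Y_k=M/2$, or it is a landing wall of height $\theta_b+P_b/2\le w_b+P_b$. This proves (a) and (c).

For (b) we may assume that the reference line is a floor, so the adjacent chord has scale at most $s_k+2\lambda$. If $j$ is not critical, the two floors agree there or (A1) applies. If $j$ is critical of level $r'$, the adjacent chord has scale at most $t_{r'}+3\lambda$. Going backward this would make $j$ a landing, so we are going forward. Then (A2) and (A3) bound the floor by $2a_{r'}=o(\theta)$. ∎

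### C.6. Walls and floors as pieces

We extend the wall lines to pieces whose depth is constant on each node.

- At a regular node $j$, a single piece carries both wall lines. Its depth is $Y_j$ on the nodes after $j+1$ and $Y_{j-1}$ on the nodes before $j-1$.
- At any other node $j$, each incident chord $k$ has its own wall, of depth $Y_k$ away from the two nodes of chord $k$. If $j$ is a jump, we make one exception. At the far node of the other chord incident to $j$, the depth is $\max\{Y_k,2S'\}$, where $S'$ is the height of that chord's wall at $j$.
- If $w_b>0$, the initial wall of chord $b$ is given the partial derivative $-\Gamma_b$ in $v_b$, and $(1+2\zeta)\Gamma_b$ is added to its depth on the nodes after $b+1$.

The *floor* of chord $k$ is the piece that extends the floor line and makes the mean of the five pieces, with weights $p_i$, have gradient
$$\bar g_k=-\frac{u_k}{h_k}-\frac{w_k}{1+\zeta}\nabla v_k .\tag{9}$$
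The last term is omitted if $w_k=0$. The two requirements are compatible, because the profile vanishes at both ends and $\langle\bar g_k,u_k\rangle$ is the change of $z$ along the chord.

Let $C_k$ be the depth of this floor and $B_k$ the depth of the weighted mean. As we move away from chord $k$, $B_k$ changes as $z$ does, up to negligible errors and the following additional changes:

- $+M$ across the shield;
- $h_{k+1}c_{k+1}$ across chord $k+1$, or $-h_{k-1}c_k$ across chord $k-1$, if the node in between is regular;
- $+w_k$ across chord $k-1$;
- $-H_k\langle\hat g_k,g_k\rangle$ along a slide at node $k$, which is negligible or smaller in size than the increase of $z$ there.

The caps contribute negligibly to $B_k$.

**Lemma C.3.** *On every chord, each piece other than its five has depth exceeding the profile by at least $e^{-O(\lambda)}$. On every node, each piece other than its cap has depth at least $\zeta$. Both statements remain true if, after chord $b$, the coordinate $v_b$ is given arbitrary values in $[-\zeta,1+\zeta]$.*

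*Proof.* The caps were treated in Lemma C.1. The statement about nodes follows from the bounds below.

*Step 1: the coordinates $v_b$.* Only three pieces depend on $v_b$. By (9), the floor of chord $b$ has derivative $O(e^{-t_0/2})$. The floor of chord $b-1$ has nonnegative derivative, so lowering $v_b$ from $1+\zeta$ only increases its depth. The initial wall of chord $b$ loses at most $(1+2\zeta)\Gamma_b$ in depth. This leaves at least $Y_b$ after node $b+1$, and by (7) at least $2\theta_b^+$ on node $b+1$.

*Step 2: walls.* Follow a wall through a chord $k$ to which it belongs. At the opposite end, where the floor has depth $\theta$, its depth is at least $(1+\varepsilon/2)\theta$. Afterwards it is at least $Y_k$. Lemma C.2(a) and (b) cover all further chords.

For a wall at a node $j$ that is not regular, it remains to cross $j$. Lemma C.2(a) covers every chord except the adjacent one. There the wall agrees with that chord's own wall at $j$, and the cap has smaller depth than both near $j$. It therefore suffices that the wall exceed $S'$ at the far end.

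At a jump this holds by definition. Going backward through a landing it is Lemma C.2(a). Going forward through a landing $j=b+1$, either $Y_b=M/2$ at the far end, or $s_j\le t_r+3\lambda$. In the second case $S'\le2qa_r=o(\theta_b^+)$, while $Y_b\ge\theta_b^+/5$.

*Step 3: the two floors at a regular node $j$.* Write $\theta=\theta_j$ and $\rho=\rho_j$. From the end of chord $j-1$ to the end of chord $j$, the mean $B_{j-1}$ changes by $h_jc_j-P_j-w_j$. The weighted depth of the initial wall of chord $j-1$ falls by $\theta_{j-1}$, and that of the shared wall rises by $\rho\theta$. All errors are $O(\varepsilon^4\theta)$. To this accuracy, $C_{j-1}$ exceeds the floor line at the end of chord $j$ by
$$X^+=(1-\rho)\theta-\Delta_j+h_jc_j-P_j .$$
Similarly, from the start of chord $j$ to the start of chord $j-1$, the mean $B_j$ changes by $P_{j-1}-h_{j-1}c_j+w_j$. The weighted wall depths change by $-\theta_j^+$ and $\theta/\rho$. So $C_j$ exceeds the floor line at the start of chord $j-1$ by
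$$X^-=(1-1/\rho)\theta+\Delta_j+P_{j-1}-h_{j-1}c_j .$$
By (6), $X^+=2\varepsilon^2\theta$. Furthermore,
$$X^++X^-=(P_{j-1}-P_j)+(h_j-h_{j-1})c_j-\theta(\rho-1)^2/\rho .$$
The three terms satisfy
$$P_{j-1}-P_j=\varepsilon\theta\Big(\frac1N+\frac{\sigma_{j+1}-\sigma_j}{10}+O(\eta\lambda\sigma_j+\omega)\Big),\qquad(h_j-h_{j-1})c_j\ge\frac{\varepsilon\theta\sigma_j}8,$$
$$(\rho-1)^2=O\big(\varepsilon^2+\eta^2\lambda^2(\sigma_j+\sigma_{j+1})\big).$$
Since $\eta^2\lambda^2=o(\varepsilon)$ and $\varepsilon/N=\varepsilon^2\ln N$, we get $X^++X^-\ge4\varepsilon^2\theta$. Both excesses, with the errors included, are therefore at least $\varepsilon^2\theta$.

*Step 4: a floor at distant nodes.* Fix a chord $k$ and a direction. If we leave $k$ through a regular node, let $l$ be the next chord. Otherwise let $l=k$. Let $x_e$ be the far end of chord $l$, and let $\theta$ be the depth of its floor line there. By Step 3 or by definition, $C_k(x_e)\ge\theta$.

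We claim that $C_k(x)\ge Y:=Y_l(x)$ for every point $x$ on a node beyond that of $x_e$.

If the shield of $k$ has been passed, then $B_k(x)\ge M-1$ and the walls contribute $O(\varepsilon^4M)$. Hence $C_k(x)\ge M/2\ge Y$.

Otherwise no barrier of $k$ or $l$ has been passed. We compare $x$ with $x_e$.

- By Lemma C.2(c), $B_k$ changes by at least $Y-\frac32\theta-o(\theta)$. Going backward it gains a further $w_l$, which is zero unless $l=k$.
- One wall of chord $k$ is the wall at the near end of chord $l$, and its weights on the two chords agree up to a factor $1+o(1)$. Its depth changes from its height to $Y$, plus $(1+2\zeta)\Gamma_l$ going forward.
- The depth of the other wall increases by at most $Y$, apart from the exceptional value $2S'$ at a jump. In that case $k$ has the larger scale, so the weighted contribution of $2S'$ is $O(\theta/q)$.

Combining these three facts with (7) for chord $l$ gives
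$$p_3\big(C_k(x)-\theta\big)\ge(1-p_2-p_4)Y-\tfrac12\theta-o(\theta).$$
Since $1-p_2-p_4\ge p_3=1-o(1)$, the claim follows.

*Step 5: the remaining chords.* By Step 4 and Lemma C.2(a), only two chords remain in the given direction: chord $l$ if $l\ne k$, and the chord after $l$. Along the intervening nodes the walls have constant depth. So $C_k$ loses a negligible amount there, or $o(\theta)$ at a critical node.

On the chord after $l$, Lemma C.2(b) shows that $C_k$ falls short of the reference line by at most $3\omega\theta$ at the near end. It exceeds that line by $\theta/5$ at the far end. On chord $l\ne k$, the shortfall from the floor line at the near end is negligible, and Step 3 gives the excess at the far end.

Because $\omega=o(\varepsilon^2q^{-3})$, in both cases $C_k$ exceeds the line, and hence the profile, from the fraction $q^{-3}$ of the chord onward. Before that fraction, the only vertices of the profile are the endpoint and the meeting point of cap and wall. At both, the profile is negligible and $C_k\ge e^{-o(\lambda)}$. Thus $C_k$ exceeds the profile at every vertex, and so everywhere on the chord. ∎

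### C.7. Smoothing and conclusion

Add the constant piece $-6/5$. From node $1$ on, all profiles are at most $1+o(1)$ and $z=o(1)$, so this piece is inactive there. Let $\ell_i$ be the resulting $O(N)$ pieces.

The slopes of walls and caps in the unit directions of the $g_k$ and $\hat g_j$ are at most $e^{-t_0/2+\lambda}$. The eigenvalue bound of Section C.3, the scaling of the $v_b$, and (9) then give $\|\nabla\ell_i\|\le e^{-t_0/4+\lambda}$ for all pieces.

Let the $\xi_i$ be independent and uniform on $[-\varsigma,\varsigma]$, where $\varsigma=e^{-t_0/4}$. Define the convex function
$$f=f_0+\sum_bw_b\psi(v_b),\qquad f_0(x)=\mathbb E\max_i\big(\ell_i(x)+\xi_i\big),\qquad\psi(v)=\frac{\operatorname{dist}(v,[0,1])^2}{\zeta^2}.$$

*Smoothness.* We have $\nabla f_0(x)=\sum_i\pi_i(x)\nabla\ell_i$, where $\pi(x)$ is the law of the maximizing index. Comparing the shifted uniform laws gives $\|\pi(x)-\pi(x')\|_1\le\sum_i|\ell_i(x)-\ell_i(x')|/\varsigma$. So $\nabla f_0$ has Lipschitz constant $O(N)e^{-t_0/4+2\lambda}=o(1)$. The separable term has smoothness constant $O(e^{-t_0/2+2\lambda})$. Hence $f$ is $1$-smooth.

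*Discrete gradients.* The number $\varsigma$ is far smaller than all margins, weights and slope differences above. For every $\xi$, only the cap is active on a node, and only the five prescribed pieces are active on a chord, in the same order. Their switching points are affine functions of $\xi$, so their expected weights are exactly $p_1,\dots,p_5$.

Consequently $f_0=z$ on the nodes, $\nabla f_0=\hat g_j$ on a slide, and the AVF of $f_0$ along chord $k$ is $\bar g_k$. By Lemma C.3, this remains true when each $v_b$ varies in $[-\zeta,1+\zeta]$ after chord $b$.

*The iterates.* Start at the first point of node $2$, where the given schedule begins. Along chord $k$, the AVF of $w_k\psi(v_k)$ is $w_k\nabla v_k/(1+\zeta)$, and the terms with $b>k$ vanish. By (9), the chord solves (2). The steps of a slide solve (2) because the gradient is constant there.

After chord $b$, the coordinate $v_b$ decouples and follows the one-dimensional AVF method for $w_b\psi$. This never increases $\psi$, so $v_b$ stays in $[-\zeta,1+\zeta]$. By induction and the uniqueness in Lemma 2.1, the iterates follow the path in all other coordinates. Hence $|f|=O(1/\ln N)$ at every iterate.

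*The minimum.* Everywhere $f\ge-6/5$. At the midpoint $x^\star$ of chord $0$, all nonconstant pieces are at most $-5/4$ and every $\psi(v_b)$ vanishes. Therefore $f(x^\star)=f^\star=-6/5$, and
$$\delta_N\ge\big(1-O(1/\ln N)\big)\delta_0 .$$
Finally, $\delta_0\ge1$ and $R_0^2\le(\|u_0\|+\|u_1\|)^2\le e^{2t_{\bar r}}$. The problem thus lies in $\mathcal P(\kappa)$ with $\ln\kappa=2t_{\bar r}=O(\sqrt N(\ln N)^{13/2})$. ∎
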